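# When Hyperspheres Are Necessary for Learning without Local Minima in Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini, Frasconi, and Gori proved that a Gaussian radial basis function (RBF) network has no local minima when the classes are separated by hyperspheres. We ask which other class regions and basis functions have this property, allowing any fixed number of hidden units and counting only training sets that the network can classify. In dimension two or more, the class boundary must be a hypersphere or a hyperplane, and the basis function, assumed analytic and decaying, must be a Gaussian or an inverse multiquadric. In every other case, nondegenerate suboptimal minima occur however large the network is. Four arbitrarily tight clusters are enough to produce suboptimal minima, and so is a single wrong label. On the line the hypothesis can be dropped altogether: a Gaussian network has no suboptimal local minima whenever it is able to classify the patterns.**

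***Keywords*— Heat equation, local minima, pattern recognition, radial basis functions.**

## I. Introduction

Guarantees against local minima are most useful when the size of the network does not have to grow with the number of examples. The classical guarantees of this kind concern linearly separable patterns [7,15]. Their counterpart for RBF networks [12] was found by Bianchini, Frasconi, and Gori [3]: if the classes are separated by hyperspheres, the cost of a Gaussian network is local minima free.

The condition in [3] is only sufficient, and it looks far from necessary. Since one unit takes care of one ball, one might expect two units, or two hundred, to take care of two balls or of an ellipsoid. One might also expect any bell-shaped function to do as well as the Gaussian. This paper determines exactly when these expectations are correct.

Later research has not settled the matter. Liang *et al.* [10] proved zero training error at all local minima for certain feedforward networks, when the data are linearly separable or lie in different subspaces. They left the necessity of these assumptions largely open. Networks with as many hidden units as patterns have no suboptimal basins [9], although degenerate local minima can exist at every size [4,13]. Venturi *et al.* [17] obtained spurious valleys at every size for adversarial regression problems. These constructions choose the targets to suit the network. In our question the labels are dictated by class regions that are given in advance.

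We show that, in dimension at least two, hyperspheres and hyperplanes are the only separating surfaces for which some fixed number of hidden units excludes local minima. No smoothness of the class boundary is assumed. We also show that Gaussians and inverse multiquadrics are the only admissible basis functions.

The line is an exception. There we prove that the mere existence of a solution excludes suboptimal local minima, with no extra units and no genericity assumption. The closest result we know is due to Balanov and Bendory [2], who count zeros to exclude spurious maxima of the population likelihood of univariate Gaussian mixtures. Their components have positive weights and a known common variance. Ours have signed weights and trainable widths, and the training set is finite and arbitrary. For univariate ReLU classifiers with a skip connection, a related result on minimum-norm solutions appears in [5].

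The main difficulty on the line comes from coincident units. Their splitting was studied to second order in [6], but here cancellations of arbitrarily high order occur. We handle them by proving that $N$ Gaussians with *prescribed* signed weights can produce any small variation of $2N$ moments. This complements the determination of the maximal order of cancellation for freely chosen positive weights [18], and the algebraic study of moment equations with known weights [11].

## II. Formulation of the Learning Problem

We specify in turn the network, the data, and the cost.

*1) Network.* A *profile* is a function $\psi$, real analytic on $[0,\infty)$, such that
$$\psi(0)=1,\qquad \psi'(0)=0,\qquad \lim_{\rho\to\infty}\psi(\rho)=0.$$
Examples are $e^{-\rho^2}$, $(1+\rho^2)^{-1/2}$, $1/\cosh\rho$, $1/(1+\rho^4)$, and the Matérn function $(1+\rho)e^{-\rho}$. With $n$ hidden units, the activation of the output neuron is
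$$a(x)=b+\sum_{i=1}^n w_i\,\psi\big(\|x-c_i\|/\sigma_i\big),\qquad x\in\mathbb R^d. \tag{1}$$
All of $b,w_i\in\mathbb R$, $c_i\in\mathbb R^d$, and $\sigma_i>0$ are trained. A choice of these parameters is a *configuration*. Since $\psi'(0)=0$, the activation is jointly $C^2$ in the input and the configuration.

*2) Learning environment.* An *environment* consists of distinct patterns $x_1,\dots,x_T$ with labels $y_t=\pm1$. It is *realizable* if some configuration gives $y_ta(x_t)>0$ for all $t$.

A *task* is a pair $(A,B)$ of disjoint nonempty open sets whose union is dense in $\mathbb R^d$. An environment is *drawn from* the task if its positive patterns lie in $A$ and its negative patterns in $B$. Let $\mathcal Q$ be the space of functions
$$s(x)=\alpha\|x\|^2+e\cdot x+\beta,\qquad \alpha,\beta\in\mathbb R,\ e\in\mathbb R^d. \tag{2}$$
The task is *spherical* if some $s\in\mathcal Q$ is positive on $A$ and negative on $B$. The surface $s=0$ is then a hypersphere or a hyperplane.

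*3) Cost.* We consider
$$E=\sum_{t=1}^T\ell\big(y_ta(x_t)\big). \tag{3}$$
The function $\ell\ge0$ is $C^1$, tends to zero at $+\infty$, and satisfies $\ell'(z)<0$ wherever $\ell(z)>0$. Near zero it is $C^2$, with $\ell''(0)>0$. These assumptions imply $\ell(0)>0$, so an environment is realizable exactly when $\inf E=0$.

The cost of [3], with a sigmoidal output and targets 0 and 1, corresponds to $\ell(z)=\frac12(1+e^z)^{-2}$. Cross-entropy and the threshold costs of [15] are covered as well. We call $E$ *local minima free* if it has no local minimum, strict or otherwise, of positive cost.

Throughout, $\eta>0$ is an arbitrary number small enough that $\ell'<0<\ell''$ on $[-\eta,\eta]$. An *$\eta$-trap* is a stationary point with positive definite Hessian at which $|a(x_t)|<\eta$ for every $t$. At such a minimum the network is undecided on every pattern, and the cost is at least $T\ell(\eta)$.

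*Gradient and Hessian.* In the constructions we temporarily allow repeated points, and we multiply the $t$-th term of (3) by a real multiplicity $m_t>0$. Fix a configuration with all $|a(x_t)|<\eta$. Choosing the multiplicities is then the same as choosing the positive *masses* $\mu_t=m_t|\ell'(y_ta(x_t))|$. The first and second variations of the cost are
$$\delta E=-\sum_t\mu_ty_t\,\delta a(x_t),\qquad
\delta^2E=\sum_t\mu_tk_t\,\delta a(x_t)^2-\sum_t\mu_ty_t\,\delta^2a(x_t), \tag{4}$$
where $k_t=(\ell''/|\ell'|)(y_ta(x_t))>0$.

Suppose now that all centers are at the origin. Put $\rho=\|x\|>0$ and use $\lambda_i=1/\sigma_i$ as coordinates. Then $\delta a(x)=R(\rho)+x\cdot V(\rho)$, where
$$\begin{aligned}
R(\rho)&=\delta b+\sum_i\big[\delta w_i\,\psi(\lambda_i\rho)+w_i\,\delta\lambda_i\,\rho\,\psi'(\lambda_i\rho)\big],\\
V(\rho)&=-\sum_i w_i\lambda_i\,\frac{\psi'(\lambda_i\rho)}{\rho}\,\delta c_i .
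\end{aligned} \tag{5}$$
On each sphere $\|x\|=\rho$, the second variation has the form
$$\delta^2a(x)=(\text{affine function of }x)+\sum_iw_i\,\chi_i(\rho)\,(x\cdot\delta c_i)^2, \tag{6}$$
where the function $\chi_i$ depends only on $\psi$ and $\lambda_i$.

## III. Necessary and Sufficient Conditions for Optimal Learning

The first theorem is the converse of the result of [3]. Its second condition does not involve the number of hidden units.

**Theorem 1** Let $d\ge2$ and $n\ge2$. For a task $(A,B)$ and a profile $\psi$, the following are equivalent.

1. The cost is local minima free for every realizable environment drawn from the task.
2. The task is spherical and, for some $\kappa,p>0$,
$$\psi(\rho)=e^{-\kappa\rho^2}\qquad\text{or}\qquad\psi(\rho)=(1+\kappa\rho^2)^{-p}. \tag{7}$$

If condition 2 fails, some realizable environment drawn from the task has an $\eta$-trap.

*Proof:* given in the Appendix. □

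For tasks that are not spherical, the traps are not caused by a small margin. They already occur in a thickened exclusive-or problem.

**Theorem 2** Let $d\ge2$, let $\psi$ be any profile, and let $U_1,\dots,U_4$ be neighborhoods of four distinct points lying in this order on a circle. For every $n\ge2$ there is an environment, with positive patterns in $U_1\cup U_3$ and negative patterns in $U_2\cup U_4$, that is realizable with two hidden units and on which the network with $n$ hidden units has an $\eta$-trap.

*Proof:* given in the Appendix. □

The hypersphere condition also tolerates no exceptions.

**Theorem 3** Let $d\ge2$, $n\ge2$, and $\psi(\rho)=e^{-\rho^2}$. There is a realizable environment whose patterns are positive inside the unit sphere and negative outside it, except for one negative pattern at the origin, with the following property. The minimum of $E$ over some compact set of configurations is attained only in the interior of that set, and is at least $T\ell(\eta)$. In particular, $E$ is not local minima free.

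*Proof:* given in the Appendix. □

On the line the situation is reversed.

**Theorem 4** Let $d=1$, $n\ge1$, and $\psi(\rho)=e^{-\rho^2}$. Let $K$ be the number of label changes when the patterns are listed in increasing order. The environment is realizable if and only if $K\le2n$. For every realizable environment, the cost is local minima free.

*Proof:* given in the Appendix. □

We add some comments on the scope of these statements.

*1) The two profiles:* A unit with a profile (7) can be written as $\pm e^{-q}$ or $\pm q^{-p}$, with $q$ ranging over an open subset of $\mathcal Q$. It can therefore be pushed in the direction of any separating hypersphere. The network of [3] has a bias inside each hidden unit, which is redundant for these profiles. Theorem 1 concerns the usual architecture (1), which has no such bias.

*2) Clustered inputs:* It is suggested in [3] that results requiring one hidden unit per distinct input might remain useful when the inputs form very tight clusters. By Theorem 2, no general guarantee for RBF networks can depend only on the number of clusters, their diameters, and the distances between them.

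*3) Wrong labels:* On the line, flipping $k$ labels in an environment separated by an interval gives $K\le2k+2$. Thus $k+1$ Gaussian units exclude local minima, whatever the number of patterns. In the plane, no fixed number of units suffices for $k=1$.

*4) Several classes:* When each output has its own hidden sub-layer, as in [3], the cost is a sum of independent costs (3). The theorems then apply to each output separately.

*5) Limitations:* The bad environments remain bad under small displacements of the patterns, but we do not claim that they are typical. Their size grows with $n$, as is to be expected from [9]. In Theorem 3, and in the part of Theorem 1 that concerns profiles, the distance of the patterns from the separating surface also depends on $n$. As in [3], the positive results concern finite configurations and do not exclude plateaus at infinity.

## IV. Conclusions

In dimension at least two, separation by a hypersphere or a hyperplane is exactly the condition on the class regions under which a Gaussian network of fixed size avoids local minima on all realizable training sets. Among decaying analytic profiles, only the inverse multiquadrics share this property. On the line, a Gaussian network that is large enough to represent a solution has no suboptimal local minima. We do not know which other profiles have this last property.

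## Appendix

Lemmas 1–4 serve the negative results. They reduce the problem to real multiplicities, provide linearly independent units, and locate an exclusive-or in every task that is not spherical. Theorem 2 is proved before Theorem 1, which uses it. Lemmas 5 and 6 concern the heat equation and lead to Theorem 4.

**Lemma 1** Let $U_+$ and $U_-$ be open sets. Suppose that a cost with real multiplicities has an $\eta$-trap, and that each $x_t$ lies in the closure of $U_{y_t}$. Then some ordinary environment, with positive patterns in $U_+$ and negative patterns in $U_-$, has an $\eta$-trap.

*Proof:* By the implicit function theorem, an $\eta$-trap survives small changes of the points and multiplicities. Make the multiplicities rational and clear denominators. Replace each point by the corresponding number of copies, and move the copies slightly to distinct points of $U_{y_t}$. □

**Lemma 2** Let $f_1,\dots,f_q$ be analytic on $[0,\infty)$, and suppose that no nontrivial linear combination of them is a polynomial. For every $n$ there are $\lambda_1,\dots,\lambda_n>0$ such that the constant $1$ and the $nq$ functions $f_j(\lambda_i\rho)$ are linearly independent on every open interval in $(0,\infty)$.

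*Proof:* Let $f_{j,k}$ be the Taylor coefficients at zero. By hypothesis, these $q$ sequences remain independent after any initial segment is deleted. Hence there are $q$-element sets $K_1,\dots,K_n$ of positive integers, each lying entirely below the next, with $\det(f_{j,k})_{j\le q,\,k\in K_i}\ne0$.

Consider the square matrix $(\lambda_i^kf_{j,k})$, with rows $k\in\bigcup_i K_i$ and columns $(i,j)$. Expand its determinant by the $n$ blocks of columns. The monomial $\prod_i\lambda_i^{\sum_{k\in K_i}k}$ arises only when block $i$ receives the rows $K_i$: the set $K_1$ is the only $q$-set of rows with the least sum, and one proceeds inductively. Its coefficient is therefore nonzero.

So the determinant is nonzero for some positive $\lambda_i$. For these values, no nontrivial combination of the $f_j(\lambda_i\rho)$ is constant near zero. By analyticity, none is constant on any interval. □

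**Lemma 3** For every profile, the pair $\psi,\ \rho\psi'$ satisfies the hypothesis of Lemma 2. The triple $\psi,\ \rho\psi',\ \psi'/\rho$ satisfies it unless $\psi$ has the form (7).

*Proof:* A profile is not a polynomial, so infinitely many of its Taylor coefficients $\psi_k$ are nonzero. The coefficients of $\alpha\psi+\beta\rho\psi'$ are $(\alpha+\beta k)\psi_k$, which proves the first claim.

If the triple fails the hypothesis, we may therefore write $\alpha\psi+\beta\rho\psi'+\psi'/\rho=\pi$ with $\pi$ a polynomial. Multiplying by $\rho$ and integrating gives
$$(1+\beta\rho^2)\psi(\rho)-1+(\alpha-2\beta)\int_0^\rho z\psi(z)\,dz=\int_0^\rho z\pi(z)\,dz .$$
The left side is $o(\rho^2)$ at infinity, so $\pi=0$. Thus $(1+\beta\rho^2)\psi'=-\alpha\rho\psi$.

For $\beta=0$ the solution is $e^{-\alpha\rho^2/2}$. Otherwise it is $(1+\beta\rho^2)^{-\alpha/(2\beta)}$ as long as $1+\beta\rho^2>0$. If $\beta<0$, analyticity at $\rho=|\beta|^{-1/2}$ forces the exponent to be a nonnegative integer, which would make $\psi$ a polynomial. Hence $\beta\ge0$, and the decay of $\psi$ gives $\alpha>0$. □

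**Lemma 4** Let $d\ge2$. If a task is not spherical, some circle contains four points belonging alternately to $A$ and $B$.

*Proof:* Map $\mathbb R^d$ into the unit sphere $\Sigma\subset\mathbb R^{d+1}$ by inverse stereographic projection, and let $A',B'$ be the images of $A,B$. Affine functions pull back to $s(x)/(1+\|x\|^2)$ with $s\in\mathcal Q$.

Suppose that the convex hulls of $A'$ and $B'$ are disjoint. Then some nonzero $s\in\mathcal Q$ is nonnegative on $A$ and nonpositive on $B$. Since these sets are open, $s$ takes both signs, and so it changes sign at each of its zeros. Both inequalities are then strict, and the task is spherical.

Hence the hulls share a point $o$. It lies strictly inside $\Sigma$, because points of $\Sigma$ are extreme points of the ball. Let $\hat A$ be the set of $v\ne0$ for which the ray from $o$ in direction $v$ meets $A'$, and define $\hat B$ likewise. These are disjoint open cones with dense union. There is a relation $v_1+\dots+v_k=0$ with all $v_j\in\hat A$. Take $k\ge2$ minimal.

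Suppose $k\ge3$. Perturb $v_1,v_2$, compensating in $v_3$, so that they are independent and both $v_1+v_2$ and $-v_1$ belong to $\hat A\cup\hat B$. By minimality, both belong to $\hat B$. Then $v_1,\ v_1+v_2,\ v_2,\ -v_1$ are coplanar directions in cyclic order, with alternating labels.

The same argument applies to $\hat B$. If the minimal length is two for both cones, there are $\pm v\in\hat A$ and $\pm v'\in\hat B$, and we use $v,v',-v,-v'$.

In each case the four rays meet $\Sigma$ in alternating points of a circle. After a small rotation the circle avoids the pole of the projection, so it comes from a circle in $\mathbb R^d$. □

**Theorem 2: Proof.**

Take $b=-1/2$ and two narrow units of weight one, centered at the first and third points. This network classifies the four points correctly. Shrink the $U_j$ to open sets on which it is still correct. Every environment of the required kind is now realizable, and by Lemma 1 we may use real multiplicities.

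*Balanced shells.* Put the origin at the center of the circle. The two diagonals of the quadrilateral cross, so a strict convex combination of the positive points equals one of the negative points. Adjoining finitely many slightly rotated copies of the quadruple, we obtain unit vectors $u_l$ that affinely span $\mathbb R^d$, with labels $y_l$ and masses $\mu_l>0$, such that
$$\sum_l\mu_ly_l=0,\qquad\sum_l\mu_ly_lu_l=0. \tag{8}$$
For all $\rho$ in an open interval $I$, each point $\rho u_l$ lies in a neighborhood $U_j$ of the correct label. Call these points, with masses $\mu_l$, the *shell* of radius $\rho$.

Place all centers at the origin, so that $a$ depends only on $\rho$. By (4), (5), and (8), every shell on which $|a|<\eta$ contributes zero to the gradient.

*The configuration.* By Lemmas 2 and 3, choose the $\lambda_i$ so that $1$, $\psi(\lambda_i\rho)$, $\rho\psi'(\lambda_i\rho)$ are independent. Choose $\rho_1,\dots,\rho_n\in I$ such that:

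- the matrix $(\psi'(\lambda_i\rho_j))$ is invertible;
- the $n\times(n+1)$ matrix with rows $(1,\psi(\lambda_1\rho_j),\dots,\psi(\lambda_n\rho_j))$ has no vanishing maximal minor.

This is possible because each determinant is analytic on $I^n$ and not identically zero. The second matrix has a kernel vector $(b^0,w^0)$ with no zero entry. Set $(b,w)=\Lambda(b^0,w^0)$. For every $\Lambda>0$, the activation vanishes on these $n$ shells.

*The Hessian.* Let $H_0$ be the Hessian contributed by these shells. Since the $u_l$ span affinely, the first sum of $\delta^2E$ in (4) is at least a positive constant times $\sum_j\|V(\rho_j)\|^2$. By the first property above, this is at least $C_1\Lambda^2\|\delta c\|^2$. By (6) and (8), the second sum is at most $C_2\Lambda\|\delta c\|^2$ in absolute value. The constants $C_1,C_2>0$ do not depend on $\Lambda$. Fix $\Lambda$ so large that $H_0\ge\|\delta c\|^2$.

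On an interval around $\rho_1$ we have $|a|<\eta$. By independence, and since $w_i\ne0$, we can choose finitely many radii in that interval at which the values of $R$ determine $(\delta b,\delta w,\delta\lambda)$. Let $H_1$ be the Hessian of the corresponding shells. On the subspace $\delta c=0$ the second sum of $\delta^2E$ vanishes, so $H_1$ is positive definite there.

Consequently $H_0+\varepsilon H_1$ is positive definite for small $\varepsilon>0$. Adding the new shells, with masses multiplied by $\varepsilon$, gives an $\eta$-trap. □

We shall repeatedly use the following observation.

(*) A configuration that is close enough to a local minimum and has the same cost is itself a local minimum, and hence is stationary.

We also write $r_t=y_t\ell'(y_ta(x_t))$. Each $r_t$ is zero or has sign $-y_t$, and not all of them vanish when $E>0$.

**Theorem 1: Proof.**

*Sufficiency.* For Gaussians this is the result of [3], whose sign argument we follow. Let $g(z)=e^{-z}$ or $g(z)=z^{-p}$, according to (7). The identity $g(q(x))=v\,\psi(\|x-c\|/\sigma)$ defines a diffeomorphism between triples $(v,c,\sigma)$ with $v,\sigma>0$ and an open set of functions $q\in\mathcal Q$.

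Let $s$ separate the task, and consider a local minimum with $E>0$. Put $\Phi(q)=\sum_tr_t\,g(q(x_t))$. At every $q$, the derivative of $\Phi$ in direction $s$ is
$$\sum_tr_t\,s(x_t)\,g'(q(x_t))>0. \tag{9}$$
If $w_1\neq0$, the first unit is $\pm g\circ q$. Then (9) is, up to sign, a directional derivative of $E$, which is impossible at a local minimum.

If $w_1=0$, apply (*) to small changes of $(c_1,\sigma_1)$. The equation $\partial E/\partial w_1=0$ makes $\Phi$ vanish on an open set, contradicting (9).

*Necessity.* If the task is not spherical, apply Lemma 4 and Theorem 2. Suppose then that it is spherical, with separating surface $S=\{s=0\}$, and that $\psi$ is not of the form (7).

Every environment drawn from the task is realizable. Indeed, it is strictly separated by a hypersphere, even when $S$ is a hyperplane. Since $\psi$ is strictly monotone near zero, one sufficiently wide unit concentric with that hypersphere, together with the bias, classifies the patterns.

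Choose the origin off $S$, and away from its center if it has one. In (2) we then have $\beta\ne0$ and $e\ne0$. By Lemmas 2 and 3, choose the $\lambda_i$ so that the functions
$$1,\qquad\psi(\lambda_i\rho),\qquad\rho\psi'(\lambda_i\rho),\qquad\psi'(\lambda_i\rho)/\rho \tag{10}$$
are independent. Take $c_i=0$, $b=0$, and nonzero $w_i$ so small that $|a|<\eta$ everywhere.

We claim that a variation with $\delta a=0$ on $S$ must be zero. As $d\ge2$, there is an interval of radii satisfying $|\alpha\rho^2+\beta|<\rho\|e\|$. For these radii, $S\cap\{\|x\|=\rho\}$ affinely spans the hyperplane $e\cdot x=-(\alpha\rho^2+\beta)$. The function $x\cdot V(\rho)$ is constant there, so $V(\rho)$ is parallel to $e$.

By independence, $\delta c_i=\gamma_ie$ for some scalars $\gamma_i$. The equation $\delta a=0$ becomes
$$R(\rho)+(\alpha\rho^2+\beta)\sum_iw_i\lambda_i\gamma_i\,\frac{\psi'(\lambda_i\rho)}{\rho}=0 .$$
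In terms of the functions (10), the coefficient of $\psi'(\lambda_i\rho)/\rho$ is $\beta w_i\lambda_i\gamma_i$. Thus all $\gamma_i$ vanish. Then $R=0$, and the claim follows.

By finite dimensionality, there are finitely many points of $S$ at which the values of $\delta a$ determine the variation. Put a positive and a negative pattern of mass one at each of them. The sums containing the factor $y_t$ in (4) cancel, so the gradient is zero and the Hessian is positive definite. Since $S$ lies in the closures of both $A$ and $B$, Lemma 1 completes the proof. □

**Theorem 3: Proof.**

Let $s(x)=1-\|x\|^2$, and let $S$ be the unit sphere. Where all $w_i$ are positive, we can use coordinates in which
$$a(x)=b+\sum_i\exp\big(\alpha_i+h_i\cdot x+\tau_is(x)\big),\qquad\tau_i>0 .$$
The restriction of $a$ to $S$ depends only on $\zeta=(b,\alpha_1,h_1,\dots,\alpha_n,h_n)$.

*Two patterns confine $\tau$.* Take a negative pattern at $0$ and a positive pattern $x_1$ with $s(x_1)=1/2$. Let $E_1(\zeta,\tau)$ be their cost. Choose distinct $h_i$ with $h_i\cdot x_1>\log2$, and set $b=0$ and $\alpha_i=\log\varepsilon$. As $\varepsilon\to0$,
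$$\frac{E_1-2\ell(0)}{\varepsilon\,|\ell'(0)|}\longrightarrow\sum_i\big(e^{\tau_i}-e^{h_i\cdot x_1+\tau_i/2}\big),$$
locally uniformly in $\tau$. The limit has the unique minimizer $\tau_i^*=2(h_i\cdot x_1-\log2)>0$.

Let $D$ be a closed ball about $\tau^*$ in the positive orthant. Fix $\varepsilon$ so small that
$$E_1(\zeta,\tau)>E_1(\zeta,\tau^*)\quad(\tau\in\partial D),\qquad |a(x)|<\eta\quad(\|x\|\le1,\ \tau\in D). \tag{11}$$
These inequalities persist for nearby $\zeta$.

*Patterns on $S$ confine $\zeta$.* Put $h_0=0$, and suppose that $\sum_{j=0}^nL_j(x)e^{h_j\cdot x}=0$ on $S$, with each $L_j$ affine. Parametrize a great circle by a complex number $z$ of modulus one. Then $L_j$ is a Laurent polynomial in $z$, and $h_j\cdot x=\gamma_jz+\bar\gamma_j/z$. For a generic great circle the $\gamma_j$ are distinct.

The identity extends to all $z\ne0$. Let $z\to\infty$ along a ray on which the numbers $\operatorname{Re}(\gamma_jz)$ are distinct. The dominant nonzero term could not be cancelled, so every $L_j$ vanishes on the circle. Hence every $L_j$ is zero.

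It follows that the partial derivatives of $a$ with respect to $\zeta$ are independent on $S$. So there are points $u_j\in S$ for which $\zeta\mapsto(a(u_j))_j$ is a local diffeomorphism.

The ratio $\ell'(-z)/\ell'(z)$ is continuous and strictly increasing on $(-\eta,\eta)$. We can therefore move to a point $\zeta^*$, still satisfying (11), at which its value at each $a(u_j)$ is a ratio $m_j^+/m_j^-$ of positive integers. Put $m_j^+$ positive and $m_j^-$ negative patterns at $u_j$. The function $m_j^+\ell(z)+m_j^-\ell(-z)$ is strictly convex on $(-\eta,\eta)$ and stationary at $a(u_j)$. Hence the cost $E_0(\zeta)$ of these patterns has a strict local minimum at $\zeta^*$.

*Combining the two.* Choose a closed ball $D'$ about $\zeta^*$ so small that (11) holds on it, $\zeta^*$ is the only minimizer of $E_0$ in it, and $E_1>E_1(\zeta^*,\tau^*)$ on $D'\times\partial D$. For a large integer $M$, the cost $ME_0+E_1$ is larger on the whole boundary of $D'\times D$ than at $(\zeta^*,\tau^*)$.

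This inequality and the bounds $|a(x_t)|<\eta$ survive small displacements of the patterns. Move the patterns on $S$ to distinct points, the positive ones inward and the negative ones outward.

Finally, $e^{s(x)}-1$ classifies every pattern except the origin. A narrow negative unit corrects that one, so the environment is realizable. □

For the line, let $G(x;c,\nu)$ be the normal density with mean $c$ and variance $\nu$. We use two known bounds.

- *Descartes' rule* [14, Part V]. A nonzero real exponential sum has at most as many real zeros, counted with multiplicity, as there are sign changes in its coefficients ordered by exponent.
- *The Gaussian bound* [8, Proposition 7]. A nontrivial combination of $L$ normal densities with distinct variances has at most $2(L-1)$ real zeros.

Sign changes survive small perturbations. Hence any combination of $L$ Gaussians has at most $2(L-1)$ sign changes, even if variances coincide or one Gaussian is replaced by a constant.

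Define the heat polynomials by $\exp(\xi z+\tau z^2/2)=\sum_kP_k(\xi,\tau)z^k/k!$. They satisfy $\partial_\xi P_k=kP_{k-1}$ and $\partial_\tau P_k=\frac12\partial_\xi^2P_k$, and $P_k$ is monic of degree $k$ in $\xi$. For an analytic solution of $u_\nu=\frac12u_{cc}$, regrouping the Taylor series gives
$$u(c+\varepsilon\xi,\ \nu+\varepsilon^2\tau)=\sum_{k\ge0}\frac{\varepsilon^k}{k!}\,P_k(\xi,\tau)\,\partial_c^ku(c,\nu). \tag{12}$$
The next lemma is a form of Sturm's theorem on zeros [1,16]. We include the proof in order to keep track of multiplicities.

**Lemma 5** Let $u$ be a real analytic solution of $u_\nu=\frac12u_{cc}$ on $\mathbb R\times J$, where $J$ is an open interval. Suppose that each $u(\cdot,\nu)$ has at most $Z$ real zeros, counted with multiplicity, and that these zeros are bounded locally uniformly in $\nu$. Let $(c_j,\nu_j)$ be a nonempty finite family of distinct zeros, of orders $m_j$ in $c$, and let $N_j$ be positive integers.

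If $m_j\ge2N_j$ for all $j$, then $Z\ge2\sum_jN_j$. If $m_j>2N_j$ for all $j$, then $Z>2\sum_jN_j$.

*Proof:* Consider a zero $(c_0,\nu_0)$ of order $m$. By Rouché's theorem, $u(\cdot,\nu)$ has exactly $m$ complex zeros near $c_0$ when $\nu$ is near $\nu_0$. By (12), $\varepsilon^{-m}u(c_0+\varepsilon\xi,\nu_0\pm\varepsilon^2)$ converges to a nonzero multiple of $P_m(\xi,\pm1)$, locally uniformly for complex $\xi$.

The Hermite polynomial $P_m(\xi,-1)$ has $m$ simple real zeros. The zeros of $P_m(\xi,1)$ are these numbers multiplied by $\sqrt{-1}$. Since nonreal zeros of $u$ come in conjugate pairs, there are $m$ real zeros near $c_0$ just before $\nu_0$, and $m-2\lfloor m/2\rfloor$ just after.

By boundedness, no zeros enter from infinity. The number of real zeros is therefore nonincreasing and left continuous in $\nu$, and each zero of order $m$ lowers it by $2\lfloor m/2\rfloor$. With $\nu^*=\max_j\nu_j$, we obtain
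$$Z\ge\sum_{\nu_j<\nu^*}2\lfloor m_j/2\rfloor+\sum_{\nu_j=\nu^*}m_j .$$
Both claims follow. □

**Lemma 6** Let $v_1,\dots,v_N$ be real numbers, no nonempty subfamily of which sums to zero. Then the map $\mathcal M:\mathbb R^{2N}\to\mathbb R^{2N}$ with components
$$\mathcal M_k=\sum_{j=1}^Nv_jP_k(\xi_j,\tau_j),\qquad k=1,\dots,2N,$$
is surjective.

*Proof:* We first show that $\mathcal M$ vanishes only at the origin. This step is the argument used in [18] for positive weights. Suppose $\mathcal M=0$, take $\nu>\max_j|\tau_j|$, and put
$$f(x)=\sum_jv_j\big[G(x;\xi_j,\nu+\tau_j)-G(x;0,\nu)\big].$$
Its moment generating function is $e^{\nu z^2/2}\sum_jv_j(e^{\xi_jz+\tau_jz^2/2}-1)=O(z^{2N+1})$. So $f$ is orthogonal to all polynomials of degree at most $2N$.

By the Gaussian bound, $f$ has at most $2N$ sign changes. Integrating against a polynomial with the same sign changes gives $f=0$. Distinct Gaussians are linearly independent, so the weights located at any point other than $(0,0)$ sum to zero. By hypothesis, no weight can be located at such a point.

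Since $\mathcal M_k(\varepsilon\xi,\varepsilon^2\tau)=\varepsilon^k\mathcal M_k(\xi,\tau)$, it follows that $\mathcal M$ is proper.

Next, let $\mathcal C\subset\mathbb R^{2N}$ be the set where the $N$ points $(\xi_j,\tau_j)$ are distinct. Suppose that the Jacobian is singular at a point of $\mathcal C$. A relation among its rows gives a nonzero combination $P$ of $P_1,\dots,P_{2N}$ with $\partial_\xi P=\partial_\tau P=0$ at all $N$ points.

Then $u=\partial_\xi P$ is a nonzero solution of the heat equation. It has degree at most $2N-1$ in $\xi$, with constant leading coefficient. As $\partial_\xi u=2\partial_\tau P$, it has $N$ distinct zeros of order at least two. Lemma 5 gives $2N-1\ge2N$, a contradiction.

The set $\mathcal C$ is connected, because its complement is a finite union of subspaces of codimension two. Hence the Jacobian determinant has constant sign on $\mathcal C$. The image $\mathcal M(\mathcal C)$ is open, while the image of the complement has measure zero. So some attained value has all its preimages in $\mathcal C$, and they all contribute the same sign to the Brouwer degree. A proper map of nonzero degree is surjective. □

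**Theorem 4: Proof.**

*Realizability.* By the Gaussian bound, $a$ has at most $2n$ sign changes, so $K\le2n$ is necessary.

Conversely, if $K\le2n$, one of the classes forms at most $n$ runs of consecutive patterns. By symmetry, assume that it is the positive class. Put each run in the interior of an interval $[c_i-\rho_i,c_i+\rho_i]$ containing no other pattern. For large $\Lambda$, the function $-1+\sum_i\exp\big(\Lambda(\rho_i^2-(x-c_i)^2)\big)$ classifies the environment.

*Local minima.* Consider a local minimum with $E>0$. We prove that $K>2n$. After a smooth change of coordinates, $a(x)=b+\sum_iv_iG(x;c_i,\nu_i)$. Define
$$F(c,\nu)=\sum_tr_t\,G(x_t;c,\nu).$$
This function solves the heat equation. Up to a positive factor, it is the exponential sum $\sum_tr_te^{-x_t^2/(2\nu)}e^{cx_t/\nu}$. By Descartes' rule, it has at most $K$ zeros in $c$ for each $\nu$. These zeros are bounded locally uniformly in $\nu$, because the extreme nonzero terms dominate as $c\to\pm\infty$. Moreover,
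$$\partial E/\partial v_i=F(c_i,\nu_i).$$

Group together the units that have the same center and variance. Consider a group of $N$ units located at $(c,\nu)$.

Its total weight is not zero. Otherwise we could move the whole group without changing $a$, and (*) would make $F$ vanish on an open set. We can therefore redistribute the weights slightly within the group, keeping their sum, so that no nonempty subfamily sums to zero. This changes neither $a$ nor $F$, and by (*) we are still at a local minimum.

Let $m\ge1$ be the order of the zero of $F(\cdot,\nu)$ at $c$, and put $\omega=\partial_c^mF(c,\nu)\ne0$. Suppose $m\le2N$. By Lemma 6, there are $(\xi_j,\tau_j)$ with $\mathcal M_m=-\omega$ and all other components of $\mathcal M$ equal to zero.

Move the $j$-th unit of the group to $(c+\varepsilon\xi_j,\ \nu+\varepsilon^2\tau_j)$. By (12), each $a(x_t)$ changes by
$$-\omega\,\frac{\varepsilon^m}{m!}\,\partial_c^mG(x_t;c,\nu)+O(\varepsilon^{m+1}).$$
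The cost therefore changes by $-\omega^2\varepsilon^m/m!+o(\varepsilon^m)$, which is negative for small $\varepsilon>0$. This contradicts local minimality.

Thus every group of $N$ units sits at a zero of $F$ of order greater than $2N$. The group sizes add up to $n$, so Lemma 5 gives $K>2n$. □
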